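\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathsf{relu}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning smooth networks over polynomial features\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

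\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning $f(x)=G(Q_1(x),\ldots,Q_k(x))$ from noisy examples drawn from the $d$-dimensional Gaussian measure. Here $G$ is a fixed analytic function whose derivatives grow polynomially, and the $Q_i$ are unknown polynomials of bounded degree and norm. This class contains smooth networks with a constant number of non-polynomial gates, including multi-layer softmax transformers with a constant number of tokens and arbitrary embedding dimension. Such functions can depend on every direction of the input, so the subspace-finding algorithms for narrow networks do not apply. We show that they are learnable in time $\poly(d,1/\eps)$, with no rank, separation or genericity assumption. The hypothesis is $\eps$-accurate at every input of polynomially bounded norm.
\end{abstract}

\section{Introduction}

A linear combination of $k=O(1)$ ReLUs can be learned from Gaussian examples in polynomial time, however degenerate its weights are. This was proved by Chen et al.~\cite{CDG23}, and the exponent was reduced to $O(k^2)$ by Chen and Narayanan~\cite{CN23} and to $O(k)$ by Diakonikolas and Kane~\cite{DK23}. All three algorithms use the fact that the target is a \emph{multi-index model}: it depends only on a $k$-dimensional projection of the input. This structure is lost as soon as one unit receives a full-rank quadratic form, as happens in an attention head or after a wide layer of polynomial units. We ask whether assumption-free learning in polynomial time needs a hidden subspace, or only a small number of nonlinear units.

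We use the following model. Let $\cU\subseteq\R^k$ be a closed semialgebraic set; the main case is $\cU=\R^k$. Call $G$ \emph{tempered} if it is real-analytic on an open neighborhood of $\cU$, and each of its partial derivatives, including $G$ itself, is bounded in absolute value on $\cU$ by some polynomial. The function $G$ is the architecture, and is known. The unknown is a polynomial map $Q=(Q_1,\ldots,Q_k):\R^d\to\cU$ of degree at most $D$ with $\E_\gamma|Q|^2\le B^2$, where $\gamma$ is the standard Gaussian measure and $D,B\ge1$. The target is
\[
  f(x)\triangleq G(Q(x))\,.
\]
Constants are polynomials, so unknown weights in the upper layers of a network are simply further coordinates of $Q$. We receive independent examples $(z,y)$ with
\[
  z\sim\gamma,\qquad \E[y\mid z]=f(z),\qquad \mathrm{Var}(y\mid z)\le\cR^2\,,
\]
where $\cR\ge 1$. The noise may depend on the input, so random class labels are allowed.

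\begin{theorem}\label{thm:main}
For every tempered $G$ and all $D,B$ there are a constant $C$ and an algorithm with the following guarantee. Given $\eps\in(0,1)$, it uses $(2d\cR/\eps)^{C}$ samples and time, and outputs a function $\wh f$ that can be evaluated within the same time bound. With probability at least $9/10$,
\[
  \sup_{|x|\le\cR}|\wh f(x)-f(x)|\le\eps
  \qquad\text{and}\qquad
  \|\wh f-f\|_{L_2(\gamma)}\le\eps\,.
\]
\end{theorem}

\noindent Time is measured in real arithmetic operations and evaluations of $G$. Polynomials, $\tanh$, sigmoid, softplus, GELU, SiLU, $\sin$ and softmax are tempered, and so are their compositions. The theorem therefore covers, for instance,
\begin{itemize}
\item signed sums $\sum_{i\le k}\lambda_i\tanh(Q_i(x))$ with polynomials $Q_i$ of any fixed degree, which may be arbitrarily close to each other or algebraically dependent;
\item smooth networks of constant size and any depth, placed on top of polynomial layers of unbounded width;
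\item transformers of arbitrary embedding dimension with a constant number of tokens, layers, heads and feed-forward units, whose logits have constant scale (see \S\ref{sec:networks}).
\end{itemize}
Chen and Li~\cite{CL24} asked whether a transformer block, or a transformer of bounded depth, can be PAC learned. The last item gives a positive answer in this regime for Gaussian tokens. Since the guarantee holds far outside the bulk of $\gamma$, Theorem~\ref{thm:main} also implies the polynomial-time learnability of $k$ ReLUs, even though the ReLU is not analytic (Remark~\ref{rem:relu}).

The theorem has limitations. The hypothesis is improper, and $C$ comes from resolution of singularities, so we have no explicit bound on it. The norm bound $B$ is a constant. Some such restriction is expected: for $G=\cos$ and $B=\poly(d)$ one obtains the periodic neuron, for which there is lattice-based hardness~\cite{SZB21}. The correlational statistical query lower bounds of~\cite{DKKZ20} likewise indicate that $C$ should grow with the size of the architecture.

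To our knowledge, no earlier algorithm runs in polynomial time on this class. Polynomial regression needs a degree that grows with $1/\eps$. The general results of~\cite{CKM22,DIKR25,DLB25} concern linear features, as do the recent fully polynomial algorithms for positive combinations of ReLUs~\cite{DDWZ26,Zhe26}. Analyses of nonlinear feature learning treat a single feature~\cite{NDL23}, or a polynomial function of several quadratic features satisfying orthogonality and spectral conditions~\cite{FWNL24}. The algorithm of~\cite{CL24} learns one attention layer under non-degeneracy assumptions; unlike ours, it allows long sequences and large logits. Other algorithms for attention use value queries~\cite{BSHK26,KK26}. Finally, \cite{DKM26} goes beyond multi-index models for intersections of degree-two threshold functions, a discontinuous class that is incomparable with ours.

\subsection{Comparison to~\cite{CN23}}

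The analysis of~\cite{CN23} shows that a single batch of low-degree moments is enough, with error bounds that do not depend on the distances between neurons. The moments reveal the directions along which $f$ is nearly constant, and brute force handles the few remaining directions. We keep this outline, but each step needs a different argument.

First, we replace directions by \emph{polynomial vector fields} $X$. There are many such fields with $\ip{X,\nabla f}=0$, because the fibers of $Q$ have codimension at most $k$. The low-degree moments of $\ip{X,\nabla f}$ are linear in $X$ and can be estimated from data. We prove that they control the whole function $\ip{X,\nabla f}$, whatever cancellation occurs inside it (Lemma~\ref{lem:moments}). This plays the role of the cluster-isolating polynomial of~\cite{CN23}. It lets us certify that a given directional derivative of $f$ at a given point is small.

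Second, there is no subspace to search, and we never recover $Q$. Instead we use the certificates to transport labels. To predict $f(x)$, take a line from a Gaussian \emph{anchor} $a$ to $x$. The points of this line very close to $a$ look like Gaussian samples. A Borsuk--Ulam argument shows that, for a suitable anchor, each such point is joined to an inverse-polynomial fraction of all examples by circular arcs on which $Q$ is nearly constant (Lemma~\ref{lem:round}). The certificates recognize these arcs, so we learn $f$ on a very short piece of the line. The restriction of $f$ to a line has only $O(1)$ parameters. We fit them by brute force and extrapolate to $x$, losing only a polynomial factor (Lemma~\ref{lem:extrap}).

Several ingredients have precedents. Linear relations among moments, obtained by integration by parts, were used to recover algebraic data in~\cite{LP15}. Evaluating a function through a random line is the self-correction idea of~\cite{BF90}. Planes on which a polynomial is rotation invariant are the subject of the polynomial Dvoretzky theorem~\cite{Mil88,DoK11}. The proof of Lemma~\ref{lem:extrap} uses the division argument of singular learning theory~\cite{Wat09}; for related inequalities in analytic families see~\cite{RY97}.

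\section{Preliminaries}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p(\gamma)$ norm of a scalar or vector-valued function, and $\|\cdot\|=\|\cdot\|_2$. Constants hidden by $O(\cdot)$ and $\lesssim$ depend only on $G$ (including $k$ and $\cU$), $D$ and $B$. Put
\[
 \Delta\triangleq 2kD\,,\qquad N\triangleq\max\{N_0,\lceil 10d\cR/\eps\rceil\}\,,
\]
where $N_0=O(1)$ is sufficiently large. Let $J(z)\in\R^{k\times d}$ be the Jacobian of $Q$. Let $\cX$ be the space of polynomial vector fields on $\R^d$ of degree at most $\Delta$, with the $L_2(\gamma)$ norm. Let $\Pi_m$ be the orthogonal projection onto polynomials of degree at most $m$.

\subsection{Smooth networks}\label{sec:networks}

Consider a network that computes
\[
 g_j=\sigma_j\bigl(P_j(x,g_1,\ldots,g_{j-1})\bigr)\quad(1\le j\le S),\qquad
 f=P_{S+1}(x,g_1,\ldots,g_S)\,.
\]
Here $S=O(1)$, each $\sigma_j$ is a fixed tempered function on a Euclidean space, and the $P_j$ are unknown polynomial maps of bounded degree. Expand $P_j=\sum_\alpha Q_{j,\alpha}(x)g^\alpha$. There are $O(1)$ coefficients $Q_{j,\alpha}$, and by the chain rule $f$ is a fixed tempered function of them. So Theorem~\ref{thm:main} applies whenever they have norm $O(1)$. The coefficients of $P_{S+1}$ may be polynomially large, by rescaling the labels.

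We may also allow normalization gates $g_j=(c+|P_j|^2)^{-1/2}$, where $c>0$ is fixed and $P_j$ has any number of coordinates. As features we take the coefficients of $|P_j|^2$, viewed as a polynomial in $g_1,\ldots,g_{j-1}$. We let $\cU$ be the closed semialgebraic set on which these polynomials in $g$ are nonnegative. This is the only reason to allow $\cU\ne\R^k$.

In a transformer with $O(1)$ tokens, layers, heads and smooth feed-forward units, take the gates to be the softmax weights, the feed-forward activations and the RMS normalization factors. For fixed gate values, every hidden token is an affine function of the input. Each output coordinate therefore has the above form, with features of degree at most two. Suppose the attention matrices have Frobenius norm $O(1)$, and all other weights and biases have operator norm $O(1)$. Then all features have variance $O(1)$. Their means are $O(1)$ provided that $\mathrm{Tr}(W^\top\Theta W')=O(1)$ whenever $\Theta$ is an attention matrix and $W,W'$ are products of weights along paths into its head. This holds, for example, if every $\Theta$ has nuclear norm $O(1)$.

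\subsection{Gaussian polynomials}

We use the following standard facts.

\begin{fact}[\cite{Nel73,CW01}]\label{fact:gauss}
Let $U_\rho h(x)\triangleq\E_{a\sim\gamma}h(\rho x+\sqrt{1-\rho^2}\,a)$. If $1<p\le p'$ and $\rho^2\le(p-1)/(p'-1)$, then $\|U_\rho h\|_{p'}\le\|h\|_p$. If $P\neq0$ is a polynomial of degree $O(1)$, then $\|P\|_p\lesssim\|P\|$ for each fixed $p$, and $|P(z)|\gtrsim\|P\|$ with probability at least $0.99$ over $z\sim\gamma$.
\end{fact}

\noindent By expanding in Hermite polynomials, such a $P$ and its first two derivatives are bounded at $z$ by
\begin{equation}\label{eq:pointwise}
 (N+|z|)^{O(1)}\,\|P\|\,.
\end{equation}
In particular $f$, $\nabla f$ and $\nabla^2 f$ are bounded by $N^{O(1)}$ on the ball of radius $2N$. Also, every fixed moment of $f$ and of $(\nabla G)\circ Q$ is $O(1)$.

\subsection{Random lines}

For a point $x$ that is clear from context, write
\[
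 \ell_t(a)\triangleq tx+(1-t)a\,.
\]

\begin{lemma}\label{lem:line}
There is $\tau=N^{-O(1)}$, with $\tau\le 1/2$, such that the following holds for all $|x|\le 2N$.
\begin{enumerate}
\item[(a)] For $t\in[0,\tau]$ and $a\sim\gamma$, the density $\omega_t$ of $\ell_t(a)$ with respect to $\gamma$ is at most $2$.
\item[(b)] If $|a|\le N$, the norms of the nonconstant coefficients of $s\mapsto Q(\ell_{\tau s}(a))$ sum to at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square gives $\sup\omega_t=(1-t)^{-d}\exp\bigl(t|x|^2/(4-2t)\bigr)$, which proves (a). By~\eqref{eq:pointwise}, the polynomial $t\mapsto Q(\ell_t(a))$ is bounded by $N^{O(1)}$ on $[0,1]$. So its coefficients are at most $N^{O(1)}$, which proves (b).
\end{proof}

\noindent The \emph{filter at $t$} keeps an example $(z,y)$ with probability $\omega_t(z)/2$ and returns $(a',y)$, where $a'=(z-tx)/(1-t)$. An example survives with probability $1/2$. Conditioned on survival, $a'\sim\gamma$ and $\E[y\mid a']=f(\ell_t(a'))$.

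\subsection{Two geometric theorems}

\begin{fact}[Uniformization and resolution; Theorem 0.1 and Corollary 4.9 in~\cite{BM88}]\label{fact:res}
Every compact semialgebraic set is the image of a compact real-analytic manifold under an analytic map. Suppose $\Phi$ is analytic on a compact real-analytic manifold $\mathcal M$ and does not vanish identically on any component. Then there are a compact real-analytic manifold $\mathcal M'$ and an analytic surjection $\pi:\mathcal M'\to\mathcal M$ such that, in suitable coordinates centered at any point of $\mathcal M'$, the function $\Phi\circ\pi$ is a monomial times a nowhere vanishing analytic function.
\end{fact}

\begin{fact}[Borsuk--Ulam theorem for cyclic groups~\cite{Dol83}]\label{fact:dold}
If a nontrivial finite cyclic group acts freely on the spheres $\mathbb S^n$ and $\mathbb S^{n'}$, and $n>n'$, then there is no continuous equivariant map $\mathbb S^n\to\mathbb S^{n'}$.
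\end{fact}

\section{Extrapolation inequality}

Our main analytic tool says that a member of a compact analytic family which is small on $[0,1]$ is small everywhere, up to a polynomial factor.

\begin{lemma}\label{lem:extrap}
Let $\Omega$ be a compact semialgebraic set, and let $H_\omega(s)$ be analytic in $(\omega,s)$ on an open neighborhood of $\Omega\times\R$. Suppose that each partial derivative of $H$, of any order, is bounded on $\Omega\times\R$ by a polynomial in $|s|$. Then there is a constant $C$ such that for all $\omega\in\Omega$ and $s\in\R$,
\begin{equation}\label{eq:extrap}
 |H_\omega(s)|+|H'_\omega(s)|\le C(1+|s|)^C\int_0^1|H_\omega|\,.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi(\omega)\triangleq\int_0^1H_\omega^2$ is analytic near $\Omega$. If $\Phi(\omega)=0$, then $H_\omega$ vanishes on all of $\R$ by analyticity, and there is nothing to prove. Apply both parts of Fact~\ref{fact:res}, discarding the components on which $\Phi$ vanishes identically. By compactness, the remaining parameters are covered by the images of finitely many maps $\pi:[-1,1]^{n}\to\Omega$, each analytic near the cube, such that
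\[
 \Phi(\pi(v))=v^{2\alpha}\,\Psi(v),\qquad\Psi>0\,.
\]
The exponents are even because $\Phi\ge0$. Fix one such map and put $F(v,s)=H_{\pi(v)}(s)$.

We claim that $\partial_{v_j}^lF(v,s)=0$ whenever $v_j=0$, $l<\alpha_j$ and $s\in\R$. Fix the coordinates other than $v_j$. Let $l$ be the least order, if there is one, for which $\partial^l_{v_j}F|_{v_j=0}$ is not identically zero for $s\in[0,1]$. Then $\Phi(\pi(v))=(c+o(1))v_j^{2l}$ as $v_j\to0$, with $c>0$. Hence $l\ge\alpha_j$. This proves the claim for $s\in[0,1]$, and analyticity in $s$ extends it to $\R$. Differentiating in $s$ gives the same claim for $\partial_sF$.

Now apply Taylor's theorem in $v_1,\ldots,v_n$ in turn. This gives
\[
 |F(v,s)|+|\partial_sF(v,s)|\le|v^\alpha|\Bigl(\max_{v'}|\partial_v^\alpha F(v',s)|+\max_{v'}|\partial_v^\alpha\partial_sF(v',s)|\Bigr)\,.
\]
By the chain rule, the maxima are bounded by a polynomial in $|s|$. Moreover $|v^\alpha|$ is at most a constant times $\Phi(\pi(v))^{1/2}$. We obtain~\eqref{eq:extrap} with $\Phi(\omega)^{1/2}$ in place of $\int_0^1|H_\omega|$. In particular $\max_{[0,1]}|H_\omega|\le C'\Phi(\omega)^{1/2}$ for a constant $C'$. Then $\Phi(\omega)\le C'\Phi(\omega)^{1/2}\int_0^1|H_\omega|$, so $\Phi(\omega)^{1/2}\le C'\int_0^1|H_\omega|$, and the lemma follows.
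\end{proof}

\noindent We apply this along lines and circles. For $\mu\in[0,1]$ let
\[
 u_\mu(s)\triangleq\int_0^s(-\sin\mu t,\ \cos\mu t)\,dt\,,
\]
so that $u_0(s)=(0,s)$ and $\mu\,u_\mu(s)=(\cos\mu s-1,\ \sin\mu s)$. Let $\cL_K$ be the set of polynomial maps $q:\R\to\cU$ of degree at most $D$ whose coefficients have norm at most $K$.

\begin{corollary}\label{cor:extrap}
For each $K=O(1)$ there are $C=O(1)$ and an integer $n=O(1)$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\mu\in[0,1]$, and let $q,b:\R^2\to\R^k$ be polynomials of degrees at most $D$ and $\Delta+D$. Suppose that $q$ has coefficients of norm at most $K$ and that $q(u_\mu(s))\in\cU$ for all $s$. Then $H=\ip{b,(\nabla G)\circ q}\circ u_\mu$ satisfies~\eqref{eq:extrap}.
\item[(b)] For $q,\wh q\in\cL_K$, the function $H=G\circ q-G\circ\wh q$ satisfies
\[
 |H(s)|\le C(1+|s|)^C\max_{0\le j\le n}|H(j/n)|\qquad\text{for all }s\in\R\,.
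\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the inequality is homogeneous in $b$, so we may assume that the coefficients of $b$ have norm at most $1$. The admissible triples $(\mu,q,b)$ then form a compact set. It is semialgebraic, because the image of $u_\mu$ is $\{u:\mu|u|^2+2u_1=0\}$. The map $(\mu,s)\mapsto u_\mu(s)$ is analytic, and its derivatives are polynomially bounded in $s$. Since $G$ is tempered, Lemma~\ref{lem:extrap} applies.

In (b), Lemma~\ref{lem:extrap} applies with $\Omega=\cL_K\times\cL_K$. In particular $\max_{[0,1]}|H'|\le n\max_{[0,1]}|H|$ for some integer $n=O(1)$. Every point of $[0,1]$ is within $1/(2n)$ of some $j/n$, so $\max_{[0,1]}|H|\le2\max_j|H(j/n)|$. Substituting this in~\eqref{eq:extrap} proves (b).
\end{proof}

\section{Algorithm and analysis}

We describe a procedure \textsc{Predict} that estimates $f(x_0)$ at a given point with $|x_0|\le N/2$. It uses constants $m,r,K$ and parameters $\nu,\xi,\lambda,\beta\in(0,1)$ and $n_1$, which are fixed in the course of the analysis. Let $n$ be given by Corollary~\ref{cor:extrap}(b) for this $K$. Divide $[0,\tau]$ into $2\Delta+1$ intervals of length $L\triangleq\tau/(2\Delta+1)$, and place in the $i$-th interval the points
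\[
 t_{ij}\triangleq(i+j/n)L\qquad(0\le i\le2\Delta,\ \ 0\le j\le n)\,.
\]

The moments that we need form the linear map $A$ on $\cX$ given by $AX\triangleq\Pi_m\ip{X,\nabla f}$. For a polynomial $p$ of degree at most $m$, Gaussian integration by parts gives
\[
 \E[p\cdot AX]=\E\bigl[y\cdot\bigl(\ip{z,p(z)X(z)}-\mathrm{div}(pX)(z)\bigr)\bigr]\,.
\]
In Hermite bases, $A$ has $N^{O(1)}$ entries, and each is the mean of an observable of variance $N^{O(1)}$. By Chebyshev's inequality, $(N/\lambda)^{O(1)}$ examples give an estimate $\wh A$ which with probability $0.99$ satisfies
\begin{equation}\label{eq:Ahat}
 \|\wh A-A\|_{\op}\le\lambda\,.
\end{equation}
For $z,v\in\R^d$ define the \emph{certificate}
\[
 \cert(z,v)\triangleq\min_{X\in\cX}\Bigl(\|\wh AX\|^2+\lambda^2\|X\|^2+|X(z)-v|^2\Bigr)^{1/2}\,.
\]
Computing it is a least-squares problem of size $N^{O(1)}$. Given $x,a,a'$, consider the arcs
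\[
 z_{t,\theta}\triangleq\ell_t(a\cos\theta+a'\sin\theta)\,,
\]
which run from $\ell_t(a)$ at $\theta=0$ to $\ell_t(a')$ at $\theta=\pi/2$. We say that $a'$ is \emph{$i$-linked} to $a$ if $|a|,|a'|\le N$ and
\[
 \cert(z_{t,\theta},\partial_\theta z_{t,\theta})\le\xi
 \qquad\text{for all } t\in\{t_{i0},\ldots,t_{in}\}\text{ and }\theta\in\xi\mathbb Z\cap[0,\pi/2]\,.
\]

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1:} \textsc{Predict}$(x_0)$
\begin{enumerate}
\item Form the estimate $\wh A$.
\item Set $x\gets x_0+\nu g$ with $g\sim\gamma$. If $|x|>N$, return $0$.
\item Draw $Z\in\C^{d\times r}$ whose entries have independent $\mathcal N(0,1)$ real and imaginary parts. Draw $\lceil20/\beta\rceil$ uniform unit vectors $w\in\C^r$, and call the vectors $\re(Zw)$ \emph{anchors}.
\item For each $(i,j)$, pass $\lceil800n_1/\beta\rceil$ fresh examples through the filter at $t_{ij}$. Let $S_{ij}$ be the resulting list of pairs $(a',y)$.
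\item Find the first anchor $a$ and index $i$ such that, for every $j$, at least $n_1$ pairs in $S_{ij}$ have $a'$ $i$-linked to $a$. If there are none, return $0$. Let $\wh y_j$ be the average label of the first $n_1$ such pairs in $S_{ij}$.
\item Find $\wh q$ in a $\xi$-net of $\cL_K$ that minimizes $\max_j|G(\wh q(j/n))-\wh y_j|$.
\item Return $G(\wh q(1/L-i))$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent The set $\cL_K$ is a fixed semialgebraic set of constant dimension. So the net can be built in time $O(1/\xi)^{O(1)}$, by taking one point of $\cL_K$ in each cell of a grid that it meets.

In \S\ref{sec:moments} we show that $A$ controls the derivatives of $f$. In \S\ref{sec:cert} we use this to analyze links, and in \S\ref{sec:round} we show that some anchor has many links. Theorem~\ref{thm:main} is proved in \S\ref{sec:final}.

\subsection{Low-degree moments control derivatives}\label{sec:moments}

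\begin{lemma}\label{lem:moments}
There is $m=O(1)$ such that for every $X\in\cX$, the function $h=\ip{X,\nabla f}$ satisfies
\[
 \|h\|\le2\|\Pi_mh\|\qquad\text{and}\qquad\sup_{|x|\le2N}|h(x)|\le N^{O(1)}\|h\|\,.
\]
\end{lemma}

\begin{proof}
Note that $h=\ip{JX,(\nabla G)\circ Q}$, where $JX$ is a polynomial of degree at most $\Delta+D$. Call $a\in\R^d$ \emph{good} if $|Q(a)|\le10B$. A Gaussian vector is good with probability at least $0.99$.

For the first claim we prove the reverse Poincar\'e inequality
\begin{equation}\label{eq:reverse}
 \|\nabla h\|\lesssim\|h\|\,.
\end{equation}
This suffices, since the Hermite expansion gives $\|h-\Pi_mh\|^2\le\|\nabla h\|^2/m$.

Let $x,a\sim\gamma$ be independent. Put $c_\varphi=a\cos\varphi+x\sin\varphi$ and $M=3+\max_\varphi|Q(c_\varphi)|$. The function $\varphi\mapsto Q(c_\varphi)$ is a trigonometric polynomial of degree at most $D$, so its maximum norm is at most a constant times its average norm. Each $c_\varphi$ has law $\gamma$. By Fact~\ref{fact:gauss}, every fixed moment of $M$ is therefore $O(1)$.

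By equivalence of norms in finite dimension, we can write $Q(c_\varphi)=q_0(\cos\varphi-1,\sin\varphi)$, where $q_0$ has degree at most $D$ and coefficients $O(M)$. Its constant term is $Q(a)$. Put $\mu=1/M$ and $q(u)=q_0(\mu u)$. If $a$ is good, then $q$ has coefficients $O(1)$, and $q(u_\mu(s))=Q(c_{\mu s})\in\cU$. So Corollary~\ref{cor:extrap}(a) applies to $H(s)=h(c_{\mu s})$. At $s=\pi M/2$ we have $H'(s)=-\mu\ip{\nabla h(x),a}$. Since $M\ge 3$, there is $C_1=O(1)$ such that for all good $a$,
\[
 |\ip{\nabla h(x),a}|\le M^{C_1}\int_0^{1/3}|h(c_\varphi)|\,d\varphi\,.
\]
Fix $x$ and integrate over good $a$. By Cauchy--Schwarz on the remaining $a$, the left side contributes at least $(\sqrt{2/\pi}-0.1)|\nabla h(x)|\ge\frac12|\nabla h(x)|$. Applying H\"older's inequality on the right, with $V(x)\triangleq(\E_aM^{3C_1})^{1/3}$, we get
\[
 |\nabla h(x)|\le2\,V(x)\int_0^{1/3}\bigl(U_{\sin\varphi}|h|^{3/2}(x)\bigr)^{2/3}\,d\varphi\,.
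\]
Now take $L_2$ norms in $x$, using $\frac12=\frac13+\frac16$. We have $\|V\|_3=O(1)$. Since $\sin^2\varphi\le1/9$, Fact~\ref{fact:gauss} gives
\[
 \bigl\|(U_{\sin\varphi}|h|^{3/2})^{2/3}\bigr\|_6
 =\bigl\|U_{\sin\varphi}|h|^{3/2}\bigr\|_4^{2/3}
 \le\bigl\||h|^{3/2}\bigr\|_{4/3}^{2/3}=\|h\|\,.
\]
This proves~\eqref{eq:reverse}.

For the second claim, fix $|x|\le2N$. With probability at least $1/2$, a Gaussian $a$ is good and has $|a|\le N$. For such $a$, Lemma~\ref{lem:line}(b) shows that Corollary~\ref{cor:extrap}(a) applies, with $\mu=0$, to $H(s)=h(\ell_{\tau s}(a))$. Taking $s=1/\tau$ gives
\[
 |h(x)|\le N^{O(1)}\int_0^1|h(\ell_{\tau s}(a))|\,ds\,.
\]
By Lemma~\ref{lem:line}(a), the integral has expectation at most $2\|h\|$, and the claim follows.
\end{proof}

\subsection{Links are sound and complete}\label{sec:cert}

In this subsection we assume~\eqref{eq:Ahat} and $|x|\le N$. We first show that every link preserves the value of $f$.

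\begin{lemma}\label{lem:sound}
If $a'$ is $i$-linked to $a$, then $|f(\ell_{t_{ij}}(a))-f(\ell_{t_{ij}}(a'))|\le N^{O(1)}\xi$ for every $j$.
\end{lemma}

\begin{proof}
Let $|z|\le2N$, and let $X$ attain the minimum defining $\cert(z,v)$. Then $\|AX\|\le\|\wh AX\|+\lambda\|X\|\le2\,\cert(z,v)$. By Lemma~\ref{lem:moments},
\[
 |\ip{v,\nabla f(z)}|\le|\ip{X(z),\nabla f(z)}|+|X(z)-v|\,|\nabla f(z)|\le N^{O(1)}\,\cert(z,v)\,.
\]
For $t=t_{ij}$, the derivative of $\theta\mapsto f(z_{t,\theta})$ is thus at most $N^{O(1)}\xi$ in absolute value on a grid of spacing $\xi$. The second derivative is bounded by $N^{O(1)}$, so a bound of the same form holds on all of $[0,\pi/2]$. Integrating over $\theta$ proves the lemma.
\end{proof}

\noindent Conversely, we would like every arc on which $Q$ is nearly constant to be a link. The difficulty is that $J$ may have very small singular values, and its rank may drop along the arc. We handle this with one more polynomial. Let $P_\lambda$ be the positive multiple of
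\[
 z\mapsto\det\bigl(\lambda^2I+J(z)J(z)^\top\bigr)
\]
with $\|P_\lambda\|=1$. It is positive everywhere and has degree at most $\Delta$. It appears only in the analysis.

\begin{lemma}\label{lem:field}
For all $z,v\in\R^d$,
\[
 \cert(z,v)\lesssim\frac{\lambda|v|}{P_\lambda(z)}+\frac{|J(z)v|}{\lambda}\,.
\]
\end{lemma}

\begin{proof}
Define the matrix-valued function $T=I-J^\top(\lambda^2I+JJ^\top)^{-1}J$. The singular value decomposition of $J$ shows that, pointwise,
\[
 \|T\|_{\op}\le1,\qquad\|JT\|_{\op}\le\lambda,\qquad|Tv-v|\le|Jv|/\lambda\,.
\]
Take $X=P_\lambda Tv/P_\lambda(z)$. By Cramer's rule $X$ is a polynomial of degree at most $2k(D-1)$, so $X\in\cX$. The three bounds give
\[
 \|X\|\le\frac{|v|}{P_\lambda(z)},\qquad
 \|\ip{X,\nabla f}\|\le\frac{\lambda|v|}{P_\lambda(z)}\,\|P_\lambda\|_4\,\|(\nabla G)\circ Q\|_4,\qquad
 |X(z)-v|\le\frac{|J(z)v|}\lambda\,.
\]
Both $L_4$ norms are $O(1)$. Since $\|\wh AX\|\le\|\ip{X,\nabla f}\|+\lambda\|X\|$, the lemma follows.
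\end{proof}

\noindent Let $W\triangleq(Q,P_\lambda):\R^d\to\R^{k+1}$. Call a pair $(a,a')$ \emph{round} if $|a|,|a'|\le N$ and
\[
 \bigl|\partial_\theta\,W(z_{t,\theta})\bigr|\le\lambda^2\qquad\text{for all }t\in[0,1]\text{ and }\theta\in\R\,.
\]

\begin{lemma}\label{lem:complete}
Suppose $P_\lambda(x)\ge\kappa$ for some $\kappa\in(0,1]$. Put $\Lambda=2(1+2/L)^\Delta/\kappa$, and suppose $\lambda\le\xi/(\Lambda N^2)$. Then for every $a$ there is an index $i$ such that $a'$ is $i$-linked to $a$ whenever $(a,a')$ is round.
\end{lemma}

\begin{proof}
The polynomial $p(t)=P_\lambda(\ell_t(a))$ has degree at most $\Delta$, and $p(1)\ge\kappa$. Each of its complex roots is at distance less than $L/2$ from at most two of the $2\Delta+1$ intervals $[iL,(i+1)L]$. Choose $i$ so that the $i$-th interval is at distance at least $L/2$ from all roots. For $t$ in this interval and any root $\rho$, we have $|1-\rho|\le1+|t-\rho|\le(1+2/L)|t-\rho|$. Multiplying over the roots gives $p(t)\ge2/\Lambda$.

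Now let $(a,a')$ be round and $\theta\in[0,\pi/2]$. Write $z=z_{t,\theta}$ and $v=\partial_\theta z_{t,\theta}$. Then
\[
 P_\lambda(z)\ge2/\Lambda-2\lambda^2\ge1/\Lambda,\qquad|J(z)v|\le\lambda^2,\qquad|v|\le2N\,.
\]
By Lemma~\ref{lem:field}, $\cert(z,v)\lesssim\Lambda N\lambda\le\xi/N$. So $\cert(z,v)\le\xi$ once $N_0$ is large enough.
\end{proof}

\subsection{Round pairs are common}\label{sec:round}

Set $r\triangleq(k+1)\Delta(\Delta+1)+1$. Let $Z$ be as in Algorithm~1, and let $w$ be a uniform unit vector in $\C^r$.

\begin{lemma}\label{lem:round}
There are $K=O(1)$ and $\beta=(\lambda/N)^{O(1)}$ such that the following holds for every $|x|\le N$. Call $a$ \emph{heavy} if $\Pr_{a'\sim\gamma}[(a,a')\text{ is round}]\ge\beta/200$. With probability at least $0.97$ over $Z$,
\begin{enumerate}
\item[(a)] $|\re(Zw)|\le N$ and $|Q(\re(Zw))|\le K-1$ for every unit vector $w$;
\item[(b)] $\Pr_w[\re(Zw)\text{ is heavy}]\ge\beta/2$.
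\end{enumerate}
\end{lemma}

\begin{proof}
Identify a pair $(a,a')$ with $\zeta=a+\mathrm ia'\in\C^d$. For a fixed unit vector $w$, the pair $Zw$ consists of two independent standard Gaussian vectors.

By Markov's inequality, $\|Z\|_{\op}\le N$ with probability $0.99$. Next, $w\mapsto Q(\re(Zw))$ is a polynomial of degree at most $D$ on $\mathbb S^{2r-1}$, and its mean square over the sphere has expectation at most $B^2$. By Markov's inequality and equivalence of norms in finite dimension, its maximum is $O(1)$ with probability $0.99$. This defines $K$, independently of $\lambda$, and proves (a).

For (b), note that $a\cos\theta+a'\sin\theta=\re(e^{-\mathrm i\theta}\zeta)$, and expand
\[
 W(z_{t,\theta})=\sum_{l=0}^{\Delta}\ \sum_{j=-\Delta}^{\Delta}c_{l,j}(\zeta)\,t^l\,e^{-\mathrm ij\theta}\,.
\]
The coefficients $c_{l,j}(\zeta)\in\C^{k+1}$ are continuous in $\zeta$, and $c_{l,-j}=\overline{c_{l,j}}$. Multiplying $\zeta$ by $e^{\mathrm i\varphi}$ has the same effect as replacing $\theta$ by $\theta-\varphi$, so
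\[
 c_{l,j}(e^{\mathrm i\varphi}\zeta)=e^{\mathrm ij\varphi}\,c_{l,j}(\zeta)\,.
\]
Collect the coefficients with $j\ge1$ into one vector $c(\zeta)\in\C^{r-1}$. Let $p>\Delta$ be a prime. Let the $p$-th roots of unity act on $\C^r$ by scalar multiplication, and on the coordinates $c_{l,j}$ through their $j$-th powers. Both actions are free on the unit spheres. If $c(Zw)$ never vanished, then $w\mapsto c(Zw)/|c(Zw)|$ would be an equivariant map $\mathbb S^{2r-1}\to\mathbb S^{2r-3}$, contradicting Fact~\ref{fact:dold}. So for every $Z$ there is a unit vector $w_0$ such that, for the pair $Zw_0$, the function $\partial_\theta W(z_{t,\theta})$ vanishes identically.

Suppose $\|Z\|_{\op}\le N$. Since $\|W\|=O(1)$, the bound~\eqref{eq:pointwise} shows that $\partial_\theta W(z_{t,\theta})$ is $N^{O(1)}$-Lipschitz in $w$, uniformly in $t\in[0,1]$ and $\theta$. Hence $Zw$ is round for all $w$ in a cap of radius $\lambda^2N^{-O(1)}$ about $w_0$. Because $r=O(1)$, this cap has measure at least $\beta$, for some $\beta=(\lambda/N)^{O(1)}$.

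Finally, over the choice of both $Z$ and $w$, the probability that $Zw$ is round while $\re(Zw)$ is not heavy is at most $\beta/200$. By Markov's inequality, with probability $0.99$ over $Z$ the vectors $w$ with this property have measure at most $\beta/2$. Removing them from the cap proves (b).
\end{proof}

\subsection{Completing the proof}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that \textsc{Predict}$(x_0)$ is within $\eps/2$ of $f(x_0)$ with probability at least $3/4$. We fix the parameters as they are needed, each in terms of earlier ones.

\emph{The perturbation.} Choose $\nu=N^{-O(1)}$ so that $|g|\le N$ implies $|x|\le N$ and $|f(x)-f(x_0)|\le\eps/4$. This event has probability at least $0.99$. Let $p(g)=P_\lambda(x_0+\nu g)$. Since $P_\lambda(z)=p((z-x_0)/\nu)$, the bound~\eqref{eq:pointwise} gives $1=\|P_\lambda\|\le N^{O(1)}\|p\|$. By Fact~\ref{fact:gauss}, with probability $0.99$ we have $P_\lambda(x)\ge\kappa$ for some $\kappa=N^{-O(1)}$. This argument used only the degree and norm of $P_\lambda$, so $\kappa$ does not depend on $\lambda$. We condition on these two events, on~\eqref{eq:Ahat}, and on the conclusions of Lemma~\ref{lem:round}.

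\emph{Accuracy.} Set $n_1=\lceil N^3/\xi^2\rceil$, and suppose Step 5 selects $(a,i)$. Put
\[
 q(s)=Q\bigl(\ell_{(i+s)L}(a)\bigr)\,.
\]
This is obtained from the polynomial in Lemma~\ref{lem:line}(b) by substituting $(i+s)/(2\Delta+1)$ for $s$, which does not increase the sum of the norms of the coefficients. So $q\in\cL_K$ by Lemma~\ref{lem:round}(a). Moreover $G(q(j/n))=f(\ell_{t_{ij}}(a))$ and $G(q(1/L-i))=f(x)$.

The selection in Step 5 does not depend on the labels drawn in Step 4. Given everything else, these labels are independent and have variance at most $N^2$. By Lemma~\ref{lem:sound} and Chebyshev's inequality, with probability $0.99$,
\[
 |\wh y_j-G(q(j/n))|\le N^{O(1)}\xi\qquad\text{for all }j\,.
\]
The function $G$ is Lipschitz on bounded subsets of $\cU$. So the net point nearest to $q$ satisfies a bound of the same form, and therefore so does $\wh q$. By Corollary~\ref{cor:extrap}(b),
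\[
 |G(\wh q(1/L-i))-f(x)|\le N^{O(1)}\xi\,.
\]
The exponent here depends on neither $\xi$ nor $\lambda$. Choose $\xi=N^{-O(1)}$ so that the right side is at most $\eps/4$.

\emph{Step 5 succeeds.} Set $\lambda=\xi/(\Lambda N^2)$ with $\Lambda$ as in Lemma~\ref{lem:complete}, and take $\beta$ from Lemma~\ref{lem:round}. Both are $N^{-O(1)}$. By Lemma~\ref{lem:round}(b), some anchor is heavy with probability at least $1-e^{-10}$. Fix such an anchor $a$, and let $i$ be its index from Lemma~\ref{lem:complete}. Each example drawn for $S_{ij}$ survives the filter and is $i$-linked to $a$ with probability at least $\beta/400$. The expected number of such examples is at least $2n_1$. By a Chernoff bound, with probability $0.99$ there are at least $n_1$ of them for every $j$.

The failure probabilities above sum to less than $1/4$, and every step uses $N^{O(1)}$ samples and time. This proves the claim about \textsc{Predict}.

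\emph{One hypothesis for all inputs.} The examples and random coins used by \textsc{Predict} can be drawn before $x_0$ is known. Store $N^2$ independent batches of them. To evaluate $\wh f$ at a point of norm at most $\cR$, round it to a point $x_0$ of a cubic lattice, run \textsc{Predict}$(x_0)$ on every batch, and return the median. A lattice of mesh $N^{-O(1)}$ ensures that rounding changes $f$ by at most $\eps/2$. There are $e^{O(d\log N)}$ relevant lattice points, and by Hoeffding's inequality the median fails at any one of them with probability at most $e^{-N^2/8}$. A union bound gives $\sup_{|x|\le\cR}|\wh f(x)-f(x)|\le\eps$ with probability at least $9/10$.

For the $L_2$ guarantee, run this construction with error $\eps/2$ and a radius $\cR'\ge\cR$, and set $\wh f=0$ outside that ball. The exterior contributes at most $\|f\|_4^2\sqrt d/\cR'$ to the squared error. So $\cR'=O(\cR\sqrt d/\eps^2)$ suffices.
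\end{proof}

\begin{remark}\label{rem:relu}
Theorem~\ref{thm:main} contains the qualitative result of~\cite{CDG23,CN23,DK23}, though not their exponents. Let $f=\sum_{i\le k}\lambda_i\,\relu(\ip{u_i,\cdot})$ with $|u_i|=1$ and $\sum_i|\lambda_i|\le\cR$. Replace each example $(z,f(z))$ by $\bigl((z+g)/\sqrt2,\ \sqrt2f(z)/\cR\bigr)$, with $g\sim\gamma$ fresh. The new input has law $\gamma$. The new label has conditional variance at most $1$ and conditional mean
\[
 F(x)=\sum_{i\le k}\frac{\lambda_i}{\cR}\,\sigma(\ip{u_i,x}),\qquad
 \sigma(t)\triangleq\E_{s\sim\mathcal N(0,1)}\relu(t+s)\,.
\]
The function $\sigma$ is tempered and $|\sigma-\relu|\le1$. Hence $|\cR F(Mx)/M-f(x)|\le\cR/M$ for all $x$ and all $M>0$. Taking $M=O(\cR/\eps)$ and learning $F$ uniformly on a ball of polynomial radius, we learn $f$ in polynomial time.

This reduction uses linear features. We do not know whether Theorem~\ref{thm:main} extends to ReLU gates over features of arbitrary degree, or whether its hypothesis can be made proper.
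\end{remark}

\begin{thebibliography}{DDWZ26}\small

\bibitem[BF90]{BF90} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.

\bibitem[BM88]{BM88} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.

\bibitem[BSHK26]{BSHK26} S. Bhattamishra, K. Shah, M. Hahn, and V. Kanade. Provably learning attention with queries. arXiv:2601.16873.

\bibitem[CDG$^+$23]{CDG23} S. Chen, Z. Dou, S. Goel, A. Klivans, and R. Meka. Learning narrow one-hidden-layer ReLU networks. arXiv:2304.10524.

\bibitem[CKM22]{CKM22} S. Chen, A. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512.

\bibitem[CL24]{CL24} S. Chen and Y. Li. Provably learning a multi-head attention layer. arXiv:2402.04084.

\bibitem[CN23]{CN23} S. Chen and S. Narayanan. A faster and simpler algorithm for learning shallow networks. arXiv preprint, July 2023.

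\bibitem[CW01]{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem[DDWZ26]{DDWZ26} I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

\bibitem[DIKR25]{DIKR25} I. Diakonikolas, G. Iakovidis, D. M. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

\bibitem[DK23]{DK23} I. Diakonikolas and D. M. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. arXiv:2307.12840.

\bibitem[DKKZ20]{DKKZ20} I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. arXiv:2006.12476.

\bibitem[DKM$^+$26]{DKM26} I. Diakonikolas, D. M. Kane, M. Ma, L. Ren, and T. Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.

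\bibitem[DLB25]{DLB25} A. Damian, J. D. Lee, and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

\bibitem[DoK11]{DoK11} V. L. Dol'nikov and R. N. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. \emph{Geom. Funct. Anal.} 21, 2011.

\bibitem[Dol83]{Dol83} A. Dold. Simple proofs of some Borsuk--Ulam results. \emph{Contemp. Math.} 19, 1983.

\bibitem[FWNL24]{FWNL24} H. Fu, Z. Wang, E. Nichani, and J. D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. arXiv preprint, 2024.

\bibitem[KK26]{KK26} S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294.

\bibitem[Mil88]{Mil88} V. D. Milman. A few observations on the connections between local theory and some other fields. \emph{Lecture Notes in Math.} 1317, 1988.

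\bibitem[NDL23]{NDL23} E. Nichani, A. Damian, and J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.

\bibitem[Nel73]{Nel73} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem[RY97]{RY97} N. Roytwarf and Y. Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier} 47, 1997.

\bibitem[SZB21]{SZB21} M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

\bibitem[LP15]{LP15} J.-B. Lasserre and M. Putinar. Algebraic-exponential data recovery from moments. \emph{Discrete Comput. Geom.} 54, 2015.

\bibitem[Wat09]{Wat09} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Zhe26]{Zhe26} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

\end{thebibliography}

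\end{document}
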